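# A Short Proof that Reshuffled Adam Converges under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper *Provable Benefit of Adaptivity in Adam* shows that, on an $(L_0,L_1)$-smooth finite sum, Adam reaches a neighborhood of stationarity at rate $\mathcal O(\log T/\sqrt T)$ for every shuffling order. We give a self-contained proof of this theorem from four short lemmas. The proof shows that a block of several epochs acts as one preconditioned gradient step, and then applies the descent inequality to the loss itself. It needs no auxiliary iterates, no separation of large and small coordinates, and no bookkeeping of past gradient norms. It treats every initial learning rate and every initialization directly. It also gives a weaker requirement on $\beta_2$, in which $\beta_1$ appears only through $\beta_1^2<\beta_2$.

## 1 Introduction

We study Adam (Kingma & Ba, 2015) on the finite sum

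$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=0}^{n-1}f_i(w),\qquad f^*:=\inf f>-\infty, \tag{1}$$

when each epoch visits all $n$ components once, in an arbitrary order. Theorem 1 of *Provable Benefit of Adaptivity in Adam*, cited below as [PBA], proves convergence in this setting when the local smoothness may grow linearly with the gradient norm. Gradients may be unbounded, and the stability constant $\varepsilon$ may be zero. Since gradient descent can diverge under the same assumptions, the theorem separates the two methods.

The original proof is long for three reasons. It estimates the reciprocal of Adam's denominator, so coordinates with small derivatives need their own analysis. Its error terms contain the gradient norms of all past iterates. Finally, momentum is handled through a second sequence of points. We show that none of these is needed.

**We give a short proof of the theorem.**

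- One estimate (Lemma 3) replaces all past gradients by gradients at the current point. Its error involves no past gradient norms.
- We multiply the update by an approximation of its denominator instead of estimating a reciprocal. The resulting inequality (Lemma 4) holds in every coordinate.
- Over a block of epochs, momentum contributes only a boundary term. The loss $f$ itself therefore serves as the potential.

**The same proof gives a stronger statement.**

- The upper limit on $1-\beta_2$ grows by a factor of at least $d^{1/4}\big(n-1+\frac{1+\beta_1}{1-\beta_1}\big)$.
- The radius of the limiting neighborhood does not depend on $\beta_1$.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the result and explains the argument. The complete proof is in Appendix B.

## 2 Related works

**Adam with reshuffling.** Reddi et al. (2018) showed that Adam can fail when the problem is chosen after $(\beta_1,\beta_2)$. For a fixed $L$-smooth problem and large $\beta_2$, Shi et al. (2021) proved convergence of RMSProp, and Y. Zhang et al. (2022) proved convergence of Adam in expectation. Y. Zhang et al. (2026) shortened the latter proof, still under $L$-smoothness. For the $(L_0,L_1)$-smooth theorem, the only proofs we know are that of [PBA] and its later version in Wang et al. (2024), which follows the same plan. From this line of work we take the boundedness of Adam's steps and the comparison of the second moment with $\sum_i(\nabla f_i)^2$.

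| | $(L_0,L_1)$-smoothness | Size of the reshuffling proof |
|---|---|---|
| Y. Zhang et al. (2022) | × | about 44 pages |
| Y. Zhang et al. (2026) | × | about 18 pages |
| [PBA] | ✓ | seven lemmas, a corollary, and a main argument with thirteen named constants |
| This work | ✓ | four lemmas and a descent step, about three pages |

Table 1: Convergence proofs for reshuffled Adam. The first two page counts are those reported by Y. Zhang et al. (2026).

**Generalized smoothness.** The $(L_0,L_1)$ condition is due to J. Zhang et al. (2020). Its long-range form, our Lemma 2, is known (see Chen et al., 2023, Proposition 1), and we include a proof. Li et al. (2023), Hong & Lin (2024), Peng et al. (2025) and Jin et al. (2026) analyze Adam under generalized smoothness with a stochastic gradient oracle. Their guarantees hold in expectation or with high probability and do not address arbitrary shuffling orders.

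**Approximating Adam by a memoryless method.** The closest techniques come from work on implicit bias in linear classification. C. Zhang et al. (2024) compare the past gradients of full-batch Adam with the current one, using geometric weights to absorb an exponential growth factor. Lemma 3 uses this device. Baek et al. (2025) extend it to cyclic Adam and identify $\nabla f/\sqrt{\sum_i(\nabla f_i)^2}$ as the direction of an epoch when $\beta_2\to1$. They assume separable data with nonzero coordinates, and their approximation error has order $\sqrt{\eta_k}$. Lemma 4 is a version with the denominator cleared, valid for general losses and orders, with error of order $\eta_k$.

That momentum disappears from long time averages is used by Massé & Ollivier (2020) in a local analysis with $\beta_2\to1$. The telescoping identity behind this fact also underlies the auxiliary sequences of Ghadimi et al. (2015) and [PBA].

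## 3 Preliminaries

**Notations.** The Euclidean norm is $\|\cdot\|$. Products, quotients, roots, absolute values and inequalities of vectors are taken coordinatewise. A scalar added to a vector is added to every coordinate.

**Definition of Adam.** Epoch $k\ge1$ consists of the steps $(k-1)n<t\le kn$. During each epoch, $\tau_t$ runs through a permutation of $\{0,\dots,n-1\}$. Fix $w_1,m_0\in\mathbb R^d$, $\nu_0\ge0$, $\varepsilon\ge0$ and $\eta_1>0$, and let $\eta_k=\eta_1/\sqrt k$. With $g_t=\nabla f_{\tau_t}(w_t)$, Adam computes

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & \nu_t&=\beta_2\nu_{t-1}+(1-\beta_2)g_t^2,\\
u_t&=\frac{m_t}{\sqrt{\nu_t}+\varepsilon}, & w_{t+1}&=w_t-\eta_{\lceil t/n\rceil}u_t .
\end{aligned}\tag{2}
$$

We write $x_k=w_{(k-1)n+1}$ for the start of epoch $k$, which is $\boldsymbol w_{k,0}$ in [PBA].

If $\varepsilon=0$, we read $0/0$ as $0$ and require only that the first step be defined. For $0<\beta_2<1$ all later steps are then defined, since a coordinate of $\nu_t$ vanishes only if those of $\nu_{t-1}$ and $g_t$ do. In all cases $m_t=(\sqrt{\nu_t}+\varepsilon)u_t$.

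The two assumptions are those of [PBA].

**Assumption 1** ($(L_0,L_1)$-smoothness). *There are $L_0,L_1>0$ such that, for all $i$ and all $x,y$ with $\|y-x\|\le1/L_1$,*
$$\|\nabla f_i(y)-\nabla f_i(x)\|\le(L_0+L_1\|\nabla f_i(x)\|)\,\|y-x\|.$$

**Assumption 2** (Affine noise variance). *There are $D_0\ge0$ and $D_1>0$ such that, for all $x$,*
$$\sum_{i}\|\nabla f_i(x)\|^2\le D_1\|\nabla f(x)\|^2+D_0 .$$

## 4 Main Result

### 4.1 Adam converges for every shuffling order

Put $G_k=\|\nabla f(x_k)\|$ and $\sigma=\sqrt{D_0}+\varepsilon$. We measure stationarity by
$$\Phi_k=\min\Big\{\frac{G_k}{\sqrt{D_1}},\ \frac{G_k^2}{\sigma}\Big\},$$
where the second entry is omitted if $\sigma=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $0\le\beta_1<\sqrt{\beta_2}<1$, and suppose that*
$$\gamma:=d^{1/4}n^2(1-\beta_2)\le\frac1{5\sqrt{D_1}}. \tag{3}$$
*There are constants $C_0,C_1$, independent of $T$ and of the permutations, such that for every $T\ge1$,*
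$$\min_{k\le T}G_k\le9\gamma\sqrt{D_0}\qquad\text{or}\qquad\min_{k\le T}\Phi_k\le\frac{C_0+C_1\ln T}{\sqrt T}. \tag{4}$$

The hypothesis of [PBA] is expressed through
$$\delta=\frac{\sqrt d\,n}{\beta_2^{\sqrt n/2}}\max\left\{1-\Big(\beta_2^{n-1}+8n\tfrac{1-\beta_2^{n-1}}{\beta_2^n}\Big)^{-1/2},\ \sqrt{\tfrac{\beta_2}{1-2n(1-\beta_2)\beta_2^{-n}}}-1,\ \beta_2^{-n/2}-1,\ 1-\sqrt{\beta_2}\right\}.$$

**Corollary 1** (Theorem 1 of [PBA]). *Let Assumptions 1 and 2 hold, let $0\le\beta_1<\sqrt{\beta_2}<1$, and suppose that*
$$\delta\le\frac1{2(4+\sqrt2)\sqrt{D_1}\,N},\qquad N:=n-1+\frac{1+\beta_1}{1-\beta_1}. \tag{5}$$
*Then, for all permutations and all $T\ge1$,*
$$\min_{k\le T}\Phi_k\le\frac{C_0+C_1\ln T}{\sqrt T}+\sqrt{D_0}\,\min\Big\{\frac{18\,\delta}{\sqrt{D_1}},\ 324\,\delta^2\Big\}. \tag{6}$$
*If $D_0>0$, this also holds with $\sqrt{D_0}$ in place of $\sigma$ in $\Phi_k$, after multiplying $C_0$ and $C_1$ by $1+\varepsilon/\sqrt{D_0}$.*

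*Proof.* The third entry of the maximum gives
$$\delta\ge\sqrt d\,n(\beta_2^{-n/2}-1)\ge\tfrac12\sqrt d\,n^2(1-\beta_2)=\tfrac12d^{1/4}\gamma .$$
Since $N\ge1$ and $4+\sqrt2>5$, (5) implies (3). In the first case of (4), some $G_k$ is at most $18\delta\sqrt{D_0}$, which gives the last term of (6) for either denominator. In the second case, replacing $\sigma$ by $\sqrt{D_0}$ multiplies $\Phi_k$ by at most $\sigma/\sqrt{D_0}$. ∎

**Remark 1** (The range of $\beta_2$). The computation above shows that (5) forces $\gamma\le1/(5d^{1/4}N\sqrt{D_1})$. Thus (3) is weaker by a factor of at least $d^{1/4}N$. Both conditions are conservative when $n$ is large.

**Remark 2** (The constants). The coefficient $C_1$ of $\ln T/\sqrt T$ is affine in $(L_0,L_1)$ and of order $d^{3/2}$. With zero initial moments, the bound depends on the starting point only through $f(x_1)-f^*$, and does so affinely. Remark 4 in the appendix gives the details.

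**Remark 3** (The role of $\varepsilon$). The statement in [PBA] has the denominator $\sqrt{D_0}$, while its appendix derives the bound with $\sqrt{D_0}+\varepsilon$. Corollary 1 gives the latter form in all cases, and the former whenever $D_0>0$ or $\varepsilon=0$. Section 4.3 shows that the former cannot be extended to the remaining case.

### 4.2 Proof ideas

Fix a late epoch $k$, and let $x=x_k$ and $A=\sqrt{\sum_i\nabla f_i(x)^2}$. We follow Adam for a fixed number $K$ of epochs.

**Stage I: Evaluate every gradient at $x$.** An iterate $j$ steps in the past lies within $\mathcal O(j\eta_k)$ of $x$. Over that distance the smoothness grows by at most $e^{\mathcal O(j\eta_k)}$. Adam discounts that iterate geometrically in $j$, and the discount wins once $\eta_k$ is small. So $m_t$ and $\sqrt{\nu_t}$ are, up to a small additive error, what they would be if the iterate had always been $x$.

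**Stage II: Clear the denominator.** At the fixed point $x$, the squared gradients of any epoch sum to $A^2$. Hence $\sqrt{\nu_t}\approx cA$ for a scalar $c$. Multiplying by the bounded vector $u_t$ gives $(cA+\varepsilon)u_t\approx m_t$. Small coordinates cause no difficulty, because nothing has been divided by them.

**Stage III: Sum over the block.** The sum of the $m_t$ over $K$ epochs is close to $K\nabla f(x)$ plus a boundary term. That term is at most about $\frac{2\beta_1}{1-\beta_1}A$, whatever $K$ is. For large $K$, the block therefore moves approximately along $-\nabla f(x)/(cA+\varepsilon)$, and the usual descent argument applies.

### 4.3 The stability constant cannot be dropped when $D_0=0$

If $D_0=0<\varepsilon$ and $G_k^2/\sqrt{D_0}$ is read as $+\infty$, the bound with denominator $\sqrt{D_0}$ would assert that $\min_{k\le T}G_k=\mathcal O(\log T/\sqrt T)$. The following example, constructed in Appendix A, rules this out.

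**Example 1.** *There is a problem with $n=d=D_1=1$ and $D_0=0$, satisfying both assumptions, on which Adam with $\beta_1=0$, $\varepsilon=\eta_1=1$ and any $\beta_2\in(0,1)$ has $\min_{k\le T}G_k\ge15^{-2/3}T^{-1/3}$ for all $T$.*

## 5 Conclusion

The convergence of reshuffled Adam under $(L_0,L_1)$-smoothness follows from one coordinatewise inequality, which compares a block of epochs with a preconditioned gradient step. The inequality also shows that the threshold on $\beta_2$ need not involve the momentum beyond $\beta_1^2<\beta_2$. We have not determined the best powers of $n$ and $d$ in (3).

## References

[PBA] Anonymous. Provable benefit of adaptivity in Adam. Manuscript under double-blind review.

Beomhan Baek, Minhak Song, and Chulhee Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.

Ziyi Chen, Yi Zhou, Yingbin Liang, and Zhaosong Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854, 2023.

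Euhanna Ghadimi, Hamid Reza Feyzmahdavian, and Mikael Johansson. Global convergence of the heavy-ball method for convex optimization. In *European Control Conference*, 2015.

Yusu Hong and Junhong Lin. On convergence of Adam for stochastic optimization under relaxed assumptions. In *NeurIPS*, 2024.

Ruinan Jin, Difei Cheng, Ling Chen, Jun Luo, Hao Zhou, and Youzhi Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.

Diederik P. Kingma and Jimmy Ba. Adam: A method for stochastic optimization. In *ICLR*, 2015.

Haochuan Li, Alexander Rakhlin, and Ali Jadbabaie. Convergence of Adam under relaxed assumptions. In *NeurIPS*, 2023.

Pierre-Yves Massé and Yann Ollivier. Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645, 2020.

Hanyang Peng, Shuang Qin, Yue Yu, Fangqing Jiang, Hui Wang, and Zhouchen Lin. Simple convergence proof of Adam from a sign-like descent perspective. arXiv:2507.05966, 2025.

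Sashank J. Reddi, Satyen Kale, and Sanjiv Kumar. On the convergence of Adam and beyond. In *ICLR*, 2018.

Naichen Shi, Dawei Li, Mingyi Hong, and Ruoyu Sun. RMSprop converges with proper hyper-parameter. In *ICLR*, 2021.

Bohan Wang, Yushun Zhang, Huishuai Zhang, Qi Meng, Ruoyu Sun, Zhi-Ming Ma, Tie-Yan Liu, Zhi-Quan Luo, and Wei Chen. Provable adaptivity of Adam under non-uniform smoothness. In *KDD*, 2024. arXiv:2208.09900.

Chenyang Zhang, Difan Zou, and Yuan Cao. The implicit bias of Adam on separable data. arXiv:2406.10650, 2024.

Jingzhao Zhang, Tianxing He, Suvrit Sra, and Ali Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. In *ICLR*, 2020.

Yushun Zhang, Congliang Chen, Naichen Shi, Ruoyu Sun, and Zhi-Quan Luo. Adam can converge without any modification on update rules. In *NeurIPS*, 2022.

Yushun Zhang, Bingran Li, Congliang Chen, Zhi-Quan Luo, and Ruoyu Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

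## A Construction of Example 1

Let $f(x)=1/x$ for $x\ge1$ and $f(x)=x^2-3x+3$ for $x\le1$. Then $f>0$ and $0<f''\le2$, so both assumptions hold.

Start at $x_1=1$. Since $\varepsilon=1$ and $\beta_1=0$, the increments $h_k=x_{k+1}-x_k$ satisfy $0\le h_k\le x_k^{-2}/\sqrt k\le x_k$. Hence $x_{k+1}^3-x_k^3\le7x_k^2h_k\le7/\sqrt k$. For $k\le T$ this gives $x_k^3\le15\sqrt T$, so $G_k=x_k^{-2}\ge15^{-2/3}T^{-1/3}$. ∎

## B Proof of Theorem 1

### B.1 Preliminaries

#### B.1.1 Notations

Define
$$U=\max\Big\{\max_{\tau_1}\|u_1\|_\infty,\ \frac1{\sqrt{1-\beta_2}\,(1-\beta_1/\sqrt{\beta_2})}\Big\},\qquad K=\Big\lceil\frac2{n^2(1-\beta_1)(1-\beta_2)}\Big\rceil,$$
$$L=1+\sqrt d\,\eta_1(L_0+L_1),\qquad B=1+\|m_0\|_\infty+\|\sqrt{\nu_0}\|_\infty,\qquad c^2=\beta_2^{3n}\,\frac{1-\beta_2}{1-\beta_2^n}.$$

In this appendix, $\mathcal O(X)$ denotes a quantity bounded in absolute value by $X$ times a fixed polynomial in $n$, $U$, $(1-\beta_2)^{-1}$ and $\beta_2^{-n}$. For example, $K=\mathcal O(1)$ because $1-\beta_2\le2(1-\beta_1)$. Also $\beta_2^{3n}/n\le c^2\le1$, so $1/c=\mathcal O(1)$.

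Fix an epoch $k$ with
$$\sqrt k\ge\frac{16KnUL}{1-\beta_2}. \tag{7}$$
Its *block* consists of the steps $p<t\le q$, where $p=(k-1)n$ and $q=p+Kn$. These steps lead from $x:=x_k$ to $x_{k+K}$. Put
$$\bar g_s=\nabla f_{\tau_s}(x),\qquad A=\sqrt{\textstyle\sum_i\nabla f_i(x)^2},\qquad S=\|A\|,\qquad E=\frac{L(B+S)}{\sqrt k},\qquad\bar u=\frac1K\sum_{t=p+1}^qu_t .$$
Then $|\bar g_s|\le A$, $|\nabla f(x)|\le\sqrt nA$, and $S^2\le D_1G_k^2+D_0$. From $k\beta_2^{k-1}\le\sum_{j\ge0}\beta_2^j$ and (7) we also get
$$\beta_2^p\le\frac1{k(1-\beta_2)}\le1-\beta_2. \tag{8}$$

#### B.1.2 Auxiliary lemmas

**Lemma 1** (Bounded steps). *For all $t\ge1$, $|u_t|\le U$.*

*Proof.* The denominator $\sqrt{\nu_t}+\varepsilon$ is at least $\sqrt{\beta_2}(\sqrt{\nu_{t-1}}+\varepsilon)$ and at least $\sqrt{1-\beta_2}\,|g_t|$. Therefore $|u_t|\le\frac{\beta_1}{\sqrt{\beta_2}}|u_{t-1}|+\frac1{\sqrt{1-\beta_2}}$ for $t\ge2$. The claim follows by induction. ∎

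**Lemma 2** (Smoothness at any distance). *For all $i,y,z$, with $\ell=\|y-z\|$,*
$$\|\nabla f_i(y)-\nabla f_i(z)\|\le(L_0+L_1\|\nabla f_i(z)\|)\,\ell e^{L_1\ell}.$$

*Proof.* Cut the segment from $z$ to $y$ into equal pieces of length $h\le1/L_1$. By Assumption 1, $L_0+L_1\|\nabla f_i\|$ grows by a factor of at most $1+L_1h\le e^{L_1h}$ across each piece. At every node it is thus at most $e^{L_1\ell}$ times its value at $z$. Now sum Assumption 1 over the pieces. ∎

**Lemma 3** (Freezing the history). *For $p\le t\le q$,*
$$e_t:=\beta_2^{t/2}B+\sum_{s=1}^t\beta_2^{(t-s)/2}\|g_s-\bar g_s\|=\mathcal O(E).$$

*Proof.* The first term is $\mathcal O(E)$ by (8). Let $r=4KnU\sqrt d\,\eta_k$. By (7) and the definition of $E$,
$$L_1r\le\tfrac14(1-\beta_2),\qquad(L_0+L_1S)\,r=\mathcal O(E). \tag{9}$$
In particular, $e^{L_1r}\le\beta_2^{-1/4}$.

Fix $s\le t$ and put $j=t-s$. The steps between $w_s$ and $x=w_{p+1}$ have indices in $[\min\{s,p+1\},q]$. This range contains at most $j+Kn+1\le2Kn(j+1)$ indices. The learning rates are nonincreasing, so their average over this range is at most their average over $[1,q]$, which is at most $2\eta_1/\sqrt{q/n}\le2\eta_k$. Lemma 1 then gives $\|w_s-x\|\le(j+1)r$.

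By Lemma 2 with $z=x$, the sum in $e_t$ is at most
$$(L_0+L_1S)\,r\sum_{j\ge0}(j+1)\,\beta_2^{j/2}\beta_2^{-(j+1)/4}=\frac{(L_0+L_1S)\,r}{\beta_2^{1/4}(1-\beta_2^{1/4})^2}=\mathcal O(E).\qquad∎$$

**Lemma 4** (A block is a preconditioned gradient step). *With $\rho=3n^2(1-\beta_2)$,*
$$\big|(cA+\varepsilon)\,\bar u-\nabla f(x)\big|\le\rho A+\mathcal O(E).$$

*Proof.* We work in one coordinate.

*The numerator.* Unrolling $m_t$ and using $\beta_1\le\sqrt{\beta_2}$ gives $|m_t|\le A+e_t$ for $p\le t\le q$. The recursion for $m_t$ can be written as
$$m_t=g_t+\tfrac{\beta_1}{1-\beta_1}(m_{t-1}-m_t).$$
Sum this over the block. Since $\sum_{t=p+1}^q\bar g_t=K\nabla f(x)$ and $|g_t-\bar g_t|\le e_t$, Lemma 3 and the choice of $K$ give
$$\Big|\frac1K\sum_{t=p+1}^qm_t-\nabla f(x)\Big|\le\frac{|m_p|+|m_q|}{K(1-\beta_1)}+\mathcal O(E)\le n^2(1-\beta_2)A+\mathcal O(E). \tag{10}$$

*The denominator.* For $t$ in the block, let $\bar\nu_t=(1-\beta_2)\sum_{s=1}^t\beta_2^{t-s}\bar g_s^2$. The numbers $\sqrt{\nu_t}$ and $\sqrt{\bar\nu_t}$ are the values of one weighted $\ell^2$ norm at $(\sqrt{\nu_0},g_1,\dots,g_t)$ and at $(0,\bar g_1,\dots,\bar g_t)$. The triangle inequality therefore gives
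$$|\sqrt{\nu_t}-\sqrt{\bar\nu_t}|\le e_t .$$

The $\bar g_s^2$ of a full epoch sum to $A^2$. Consider the epoch that lies $j$ epochs before the one containing $t$. Its contribution to $\sum_{s\le t}\beta_2^{t-s}\bar g_s^2$ is at most $\beta_2^{(j-1)n}A^2$ for $j\ge0$, and at least $\beta_2^{(j+1)n}A^2$ for $1\le j\le k-1$. Summing over $j$,
$$\beta_2^{2n}(1-\beta_2^p)\,\frac{1-\beta_2}{1-\beta_2^n}\,A^2\le\bar\nu_t\le\beta_2^{-n}\,\frac{1-\beta_2}{1-\beta_2^n}\,A^2 .$$
By (8), $1-\beta_2^p\ge\beta_2^n$. Hence $\beta_2^{2n}\sqrt{\bar\nu_t}\le cA\le\sqrt{\bar\nu_t}$, and so
$$|cA-\sqrt{\nu_t}|\le(1-\beta_2^{2n})\sqrt{\bar\nu_t}+e_t\le2n(1-\beta_2)\sqrt{\nu_t}+2e_t .$$

*Combining the two.* Multiply the last inequality by $|u_t|$. Using $m_t=(\sqrt{\nu_t}+\varepsilon)u_t$ and Lemma 1, we obtain
$$|(cA+\varepsilon)u_t-m_t|\le2n(1-\beta_2)|m_t|+2Ue_t\le2n(1-\beta_2)A+\mathcal O(E).$$
Sum over the $Kn$ steps of the block, divide by $K$, and add (10). ∎

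### B.2 Proof of convergence

*Proof of Theorem 1.* Suppose that the first case of (4) fails, so that $G_k>9\gamma\sqrt{D_0}$ for all $k\le T$. Consider an epoch $k\le T$ satisfying (7).

**① The block direction is aligned with the gradient.** Write $F=\nabla f(x)$. Coordinates with $A_l=0$ have $F_l=0$ and can be omitted. In the others, $|F_l|/(cA_l+\varepsilon)\le\sqrt n/c=\mathcal O(1)$, so Lemma 4 gives
$$F_l\bar u_l\ge\frac{F_l^2-\rho A_l|F_l|}{cA_l+\varepsilon}-\mathcal O(E)\ge\frac{F_l^2-\rho^2A_l^2}{2(cA_l+\varepsilon)}-\mathcal O(E).$$
Sum over $l$. For the positive terms use $A_l\le S$. For the negative terms use $\frac{A_l}{cA_l+\varepsilon}\le\frac S{cS+\varepsilon}$ and $\sum_lA_l\le\sqrt d\,S$. Since $\sqrt d\,\rho^2=9\gamma^2$,
$$\langle F,\bar u\rangle\ge\frac{G_k^2-9\gamma^2S^2}{2(cS+\varepsilon)}-\mathcal O(dE).$$
By (3) and the lower bound on $G_k$,
$$9\gamma^2S^2\le9\gamma^2(D_1G_k^2+D_0)\le\big(\tfrac9{25}+\tfrac19\big)G_k^2\le\tfrac12G_k^2 .$$
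Also $cS+\varepsilon\le\sqrt{D_1}G_k+\sigma\le2\max\{\sqrt{D_1}G_k,\sigma\}$. Therefore
$$\langle F,\bar u\rangle\ge\Phi_k/8-\mathcal O(dE). \tag{11}$$

**② Descent over the block.** By Lemma 1 and (9), $\|x_{k+K}-x\|\le r\le1/L_1$. Integrating Assumption 1 along the segment gives
$$f(x_{k+K})\le f(x)+\langle F,x_{k+K}-x\rangle+\tfrac n2(L_0+L_1S)r^2 .$$
The last term is $\mathcal O(\sqrt d\,\eta_kE)$ by (9). The learning rates in the block differ from $\eta_k$ by at most $K\eta_k/k$, so
$$\|x_{k+K}-x+K\eta_k\bar u\|=\mathcal O(\sqrt d\,\eta_k/k).$$
Since $\|F\|/k\le\sqrt nE$, we get $f(x_{k+K})\le f(x)-K\eta_k\langle F,\bar u\rangle+\mathcal O(\sqrt d\,\eta_kE)$. With (11), this becomes
$$f(x_{k+K})\le f(x_k)-K\eta_k\Big(\frac{\Phi_k}8-\frac{M(B+S)}{\sqrt k}\Big) \tag{12}$$
for a constant $M=\mathcal O(dL)$ independent of $k$, $T$ and the permutations. We take $M$ to be at least the right side of (7).

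Either $\sqrt{D_1}G_k\le\sigma$ or $\sqrt{D_1}G_k=D_1\Phi_k$. In both cases $S\le D_1\Phi_k+2\sigma$. Let $k_0=\lceil(16M(1+D_1))^2\rceil$. Every $k\in[k_0,T]$ satisfies (7) and $MD_1/\sqrt k\le1/16$, so (12) yields
$$f(x_{k+K})\le f(x_k)-\frac{K\eta_k\Phi_k}{16}+\eta_1M(B+2\sigma)\,\frac Kk . \tag{13}$$

**③ Summation.** Let $T\ge2k_0$, and sum (13) over those $k\in\{k_0,k_0+K,k_0+2K,\dots\}$ with $k\le T$. There are at least $T/(2K)$ of them, and each has $\eta_k\ge\eta_1/\sqrt T$. Since $k_0>K$ and $K/k\le\int_{k-K}^k\mathrm dz/z$, the factors $K/k$ sum to at most $\ln T$. Using $f\ge f^*$, we conclude that
$$\min_{k\le T}\Phi_k\le\frac{32}{\sqrt T}\Big(\frac{f(x_{k_0})-f^*}{\eta_1}+M(B+2\sigma)\ln T\Big).$$
By Lemma 1, $\|x_{k_0}-x_1\|\le R:=2nU\eta_1\sqrt{dk_0}$ for all permutations. For $T<2k_0$ we simply have $\min_{k\le T}\Phi_k\le\Phi_1\sqrt{2k_0/T}$. The second case of (4) therefore holds with
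$$C_0=\frac{32}{\eta_1}\max_{\|y-x_1\|\le R}\big(f(y)-f^*\big)+\sqrt{2k_0}\,\Phi_1,\qquad C_1=32M(B+2\sigma).\qquad∎$$

**Remark 4** (Size of the constants). Since $M=\mathcal O(dL)$, the constant $C_1$ is affine in $(L_0,L_1)$ and of order $d^{3/2}$. Suppose that $|m_0|\le\sqrt{\nu_0}$, as holds for zero initial moments and for the initialization used in [PBA]. The induction in Lemma 1 can then start at $t=0$, so $U$ depends only on $(\beta_1,\beta_2)$.

To bound $C_0$, let $\Delta=f(x_1)-f^*$ and $\Lambda=n(L_0+L_1\sqrt{D_0}+L_1\sqrt{D_1}G_1)$. By Lemma 2, the maximum in $C_0$ is at most $\Delta+G_1R+\frac12\Lambda R^2e^{L_1R}$. A step of length $h=1/((1+L_1)(1+n\sqrt{D_1}))$ from $x_1$ along the negative gradient shows that $\Delta\ge hG_1-\frac12\Lambda h^2$. This rearranges to
$$G_1\le2\Delta/h+n(L_0+L_1\sqrt{D_0})h .$$
Together with $\Phi_1\le G_1/\sqrt{D_1}$, this bounds $C_0$ by an affine function of $\Delta$.

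The only exponential factors are $e^{L_1R}$ and $\beta_2^{-n}$. The first is at most $e$ once $\eta_1$ is below an inverse-polynomial threshold, and [PBA] likewise computes its constants only for small $\eta_1$. The second is below $3/2$ whenever $\delta$ is defined, because then $\beta_2^{-n}-1\le n(1-\beta_2)\beta_2^{-n}<1/2$. We have not optimized the degrees of the remaining polynomial factors.
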